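# An inexact interior-point method for convex quadratic symmetric cone programming with large random errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an inexact primal-dual infeasible path-following algorithm for convex quadratic programming over a symmetric cone of rank $n$, started from a multiple of the identity that dominates a primal-dual solution. Each iteration solves one Nesterov–Todd system inexactly. The residual may contain an arbitrary part of bounded size and a much larger random part of mean zero. Suppose that, given the past, the normalized random part is dominated in convex order by an isotropic Gaussian vector with coordinate variance $\tau^2\le n/\ell$. Then the expected number of iterations needed for an $\epsilon$-approximate solution is $O((\sqrt n+\kappa\tau^2)\ln(1/\epsilon))$. Here $\kappa$ and $\ell$ depend only on the cone. For the semidefinite cone, $\kappa=(n+1)/2$ and $\ell=1$, so Gaussian errors of relative size $n^{1/4}$ leave the order of the bound unchanged. Under the tolerances for which Li and Toh proved an $O(n^2\ln(1/\epsilon))$ bound, we obtain $O(\sqrt n\ln(1/\epsilon))$. For every cone of rank at least 64, the term $\kappa\tau^2$ is optimal within a class of path-following methods that use one direction per iteration.

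**Keywords.** symmetric cone programming, infeasible interior-point method, inexact search direction, random error, polynomial complexity

## 1. Introduction

This paper studies how inaccurate the search directions of an interior-point method (IPM) can be before its iteration complexity deteriorates. We work in a Euclidean Jordan algebra, which covers nonnegative orthants, second-order cones and semidefinite cones together.

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $n$ and dimension $N$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,z\rangle=\operatorname{tr}(x\circ z)$. The problems under consideration are

$$(P)\qquad \min\ \tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\ \ x\in\mathcal K,$$

$$(D)\qquad \max\ -\tfrac12\langle x,\mathcal Hx\rangle+b^Ty\quad\text{s.t.}\quad \mathcal A^Ty+z=\mathcal Hx+c,\ \ z\in\mathcal K,$$

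where $\mathcal H$ is self-adjoint and positive semidefinite. Two assumptions are in force throughout.

**Assumption 1.** There is a triple $(x_*,y_*,z_*)$ satisfying the constraints of (P) and (D) with $\langle x_*,z_*\rangle=0$, and we know a number $\rho>0$ such that $x_*\preceq\rho e$ and $z_*\preceq\rho e$.

**Assumption 2.** The map $\mathcal A:\mathcal J\to\mathbb R^m$ is onto. We write $\mathcal A^+=\mathcal A^T(\mathcal A\mathcal A^T)^{-1}$.

Li and Toh [12, Theorem 3], extending Zhou and Toh [21], proved an $O(n^2\ln(1/\epsilon))$ iteration bound for an inexact infeasible IPM, under hypotheses that imply both assumptions. Let $\theta_k$ be the infeasibility level and $\mu_k$ the centering parameter. They require the primal, dual and complementarity residuals of the Newton system to satisfy

$$\|\mathcal A^+r_k^p\|\le\gamma_p\rho\theta_k\varsigma_k,\qquad \|r_k^d\|\le\gamma_d\rho\theta_k\varsigma_k,\qquad \|r_k^c\|\le\gamma_c\mu_k,\tag{1}$$

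where $\gamma_p\le\gamma_d$, $\gamma_d+\|\mathcal H\|_2\gamma_p<1$, $\gamma_c<1/2$ and $\bar\varsigma=\sum_k\varsigma_k<\infty$.

Better exponents are known in related settings. Iida and Yamashita [10] reach the factor $n^{3/2}$ with an inexact infeasible method for linear programming (LP). With exact directions, infeasible methods over symmetric cones attain the factor $n$ [9], and homogeneous embeddings attain $\sqrt n$ [19, 20]. The factor $\sqrt n$ also holds for inexact feasible methods for convex quadratic programming [7], LP [5] and semidefinite programming (SDP) [2]. These results need the relative error to stay below a constant. If a randomized solver has relative standard deviation $\sigma>1$, one can meet this requirement by averaging about $\sigma^2$ solves per iteration. The total is then of order $\sigma^2\sqrt n\ln(1/\epsilon)$ solves.

The closest precedent for doing better is the stochastic central path method of Cohen, Lee and Song [4]. For LP with a feasible start, they replace the complementarity right-hand side by a sparse unbiased sample of large variance, and lose only logarithmic factors in the iteration count. Variants based on sketching appear in [15] for LP and in [11] for products of low-dimensional sets. In these works the algorithm itself generates the randomness. The recent SDP algorithm of Song and Zhang [16] also uses sampling, but its path-following scheme receives a gradient whose error in the local norm is a small constant.

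We prove that the cost of isotropic noise is additive for every symmetric cone, with a quadratic objective, an infeasible start and no extra logarithmic factor. The law of the noise may be unknown and may depend on the past. With the cone parameters $\kappa,\ell$ of Section 2 and the noise level $\tau\le\sqrt{n/\ell}$ of Section 4, Theorem 1 bounds the expected number of iterations by

$$O\big((\sqrt n+\kappa\tau^2)\ln(1/\epsilon)\big).\tag{2}$$

For an orthant, a semidefinite cone or a product of equal simple cones, we have $\kappa\tau^2=\sigma^2$, where $\sigma=\tau\sqrt{N/n}$ measures the relative size of the noise. Thus $\sigma^2\sqrt n$ is replaced by $\sigma^2+\sqrt n$ for $\sigma^2\le N$. For convex quadratic SDP the comparison with [12] is as follows.

| | Complementarity residual | Iterations per unit of $\ln(1/\epsilon)$ |
|---|---|---|
| [12] | arbitrary, norm below $\mu_k/2$ | $O(n^2)$ |
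| Theorem 1 | arbitrary, norm up to $\sqrt n\,\mu_k$ | $O(\sqrt n)$ |
| Theorem 1 | isotropic Gaussian, norm about $n^{3/4}\mu_k$ | $O(\sqrt n)$ in expectation |
| Theorem 1 | isotropic Gaussian, norm about $n^{3/2}\mu_k/\sqrt2$ | $O(n^2)$ in expectation |

The Newton matrix and starting point are those of [12]. We change the complementarity right-hand side, the neighborhood and the step length. As in [13, 5], we also move feasibility errors into the complementarity equation. Following Ai and Zhang [1], we define the neighborhood by a Euclidean distance to a convex set. The new ingredient is the choice of this set. It is a level set of an inverse-power barrier, a device familiar from [3], and its principal curvatures have a small sum. We count iterations in exact arithmetic and do not optimize constants.

Section 2 collects facts on Jordan algebras, and Section 3 constructs the neighborhood. Section 4 presents the algorithm and the main theorem, whose key lemma is proved in Section 5. Section 6 contains the lower bound.

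## 2. Euclidean Jordan algebras

Every $x\in\mathcal J$ has a spectral decomposition $x=\sum_{i=1}^n\lambda_ic_i$ in an orthonormal Jordan frame $\{c_i\}$. We write

$$\phi(x)=\sum_i\phi(\lambda_i)c_i,\qquad \|x\|=\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad \|x\|_2=\max_i|\lambda_i|.$$

Let $L(x)z=x\circ z$ and $Q(x)=2L(x)^2-L(x^2)$. For a linear operator, $\|\cdot\|_2$ is the operator norm and $\operatorname{Tr}$ is the trace.

**Lemma 1** (parts 1–3 from [6], part 4 from [14, Proposition 21], part 5 from [17]).

1. A Jordan frame of $x$ determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal V_{ij}$ with $\mathcal V_{ii}=\mathbb Rc_i$. On $\mathcal V_{ij}$, the operators $L(x)$ and $Q(x)$ act as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$.
2. $Q(x)\mathcal K\subseteq\mathcal K$ and $\det(Q(x)z)=\det(x)^2\det(z)$.
3. $\mathcal J$ is a direct product of simple algebras. In a simple algebra $\mathcal I$ we have $\operatorname{Tr}L(x)=\kappa_{\mathcal I}\operatorname{tr}x$, where $\kappa_{\mathcal I}=\dim\mathcal I/\operatorname{rank}\mathcal I$.
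4. If $x,z,p\succ0$, $\hat x=Q(p)x$ and $\hat z=Q(p^{-1})z$, then $Q(x^{1/2})z$ and $Q(\hat x^{1/2})\hat z$ have equal spectra.
5. For smooth $\phi$, the function $\operatorname{tr}\phi(x)$ has gradient $\phi'(x)$. Its Hessian acts on $\mathcal V_{ij}$ as $\int_0^1\phi''(s\lambda_i+(1-s)\lambda_j)\,ds$.

Let $W$ be the operator that multiplies each simple factor $\mathcal I$ by $\kappa_{\mathcal I}$, and define

$$\kappa=\Big(\frac1n\sum_{\mathcal I}\operatorname{rank}(\mathcal I)\,\kappa_{\mathcal I}^2\Big)^{1/2}.$$

Then $1\le N/n\le\kappa\le N/\sqrt n$, and

$$\operatorname{Tr}L(x)=\langle We,x\rangle,\qquad \|We\|^2=\operatorname{Tr}W=n\kappa^2.\tag{3}$$

Group the simple factors according to the interval $[2^j,2^{j+1})$ that contains $\kappa_{\mathcal I}$. This gives $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_\ell$ with $\ell\le1+\log_2N$. Let $n_i$ be the rank of $\mathcal J_i$, and let $\kappa_i$ be the largest $\kappa_{\mathcal I}$ among its factors. Then

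$$\sum_{i=1}^\ell n_i\kappa_i^2\le4n\kappa^2.\tag{4}$$

For the three basic cones we have $\ell=1$ and $\kappa=N/n$:

- for the cone of $n\times n$ real positive semidefinite matrices, $\kappa=(n+1)/2$;
- for a product of second-order cones of a common dimension $d\ge3$, $\kappa=d/2$;
- for the nonnegative orthant, $\kappa=1$.

Call a self-adjoint operator $\Psi$ *doubly stochastic* if $\Psi\mathcal K\subseteq\mathcal K$ and $\Psi e=e$. The next lemma is known from majorization theory (see [8]). We include its short proof.

**Lemma 2.**
(a) If $\Psi$ is doubly stochastic and $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, then $\operatorname{tr}\phi(\Psi u)\le\operatorname{tr}\phi(u)$. In particular, $\|\Psi\|_2\le1$.

(b) For $x\succ0$, the operator $\Psi_x=Q(x^{1/2})L(x)^{-1}$ is doubly stochastic, and $\Psi_x(x\circ z)=Q(x^{1/2})z$.

*Proof.* (a) Write $u=\sum_j\lambda_jc_j$ and $\Psi u=\sum_i\lambda_i'c_i'$. Then $\lambda_i'=\sum_j\langle c_i',\Psi c_j\rangle\lambda_j$. The coefficients are nonnegative and their row and column sums are 1, so Jensen's inequality applies.

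(b) On $\mathcal V_{ij}$, the operator $\Psi_x$ acts as $2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$. Hence it is self-adjoint and fixes $e$. Comparing eigenvalues gives $\Psi_x=2\int_0^\infty Q(x^{1/2}\circ\exp(-sx))\,ds$, so it preserves $\mathcal K$. The last identity follows from the definition. □

From now on, $G$ denotes a standard Gaussian vector in the Euclidean space at hand.

**Lemma 3.** The function $x\mapsto\|x^2\|$ is convex, and

$$\|(x+z)^2\|\le2\|x\|^2+2\|z^2\|,\qquad \mathbb E\|G^2\|\le2\kappa\sqrt n.$$

*Proof.* The norm $\|x^2\|$ is the maximum of the convex quadratics $\langle x,L(w)x\rangle$ over $w\succeq0$ with $\|w\|\le1$. The first inequality follows from convexity, homogeneity and $\|x^2\|\le\|x\|^2$.

Let $\{f_i\}$ be an orthonormal basis. Since $\sum_i\langle f_i^2,x\rangle=\operatorname{Tr}L(x)$, equation (3) gives $\sum_if_i^2=We$. By Lemma 1(1), $L(x)^2\preceq L(x^2)$, so $\|f_i\circ f_j\|^2\le\langle f_i^2,f_j^2\rangle$. The Gaussian fourth-moment formula now yields

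$$\mathbb E\|G^2\|^2=\Big\|\sum_if_i^2\Big\|^2+2\sum_{i,j}\|f_i\circ f_j\|^2\le3\|We\|^2=3n\kappa^2.\qquad\square$$

## 3. The infeasible central path and a neighborhood of small curvature

Take $x_0=z_0=\rho e$ and any $y_0$. Put $R_0^p=\mathcal Ax_0-b$ and $R_0^d=-\mathcal Hx_0-c+\mathcal A^Ty_0+z_0$. For $\theta\in(0,1]$, the infeasible central path is described by

$$\mathcal Ax-b=\theta R_0^p,\qquad -\mathcal Hx-c+\mathcal A^Ty+z=\theta R_0^d,\tag{5}$$

together with $x,z\succ0$ and $x\circ z=\mu e$, where $\mu=\theta\rho^2$. We shall use repeatedly that

$$\mathcal Ax=0,\quad \mathcal A^Ty+z=\mathcal Hx\quad\Longrightarrow\quad\langle x,z\rangle=\langle x,\mathcal Hx\rangle\ge0.\tag{6}$$

Fix $\gamma\in(0,1/2]$. Define the convex function

$$\psi(\lambda)=\Big(1-\frac{4(\lambda-1)^2}{\gamma^2}\Big)^{-2}\quad\text{for }|\lambda-1|<\gamma/2,$$

with $\psi=+\infty$ elsewhere, and let

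$$\mathcal C_i=\{u\in\mathcal J_i:\operatorname{tr}\psi(u)\le2n_i\},\qquad \mathcal C=\mathcal C_1\times\dots\times\mathcal C_\ell.$$

By Lemma 1(5), each $\mathcal C_i$ is a compact convex set with smooth boundary, and it contains the identity in its interior. Let $\Pi$ be the Euclidean projection onto $\mathcal C$. The distance $\delta(u)=\|u-\Pi(u)\|$ is convex and 1-Lipschitz. Our neighborhood is

$$\mathcal N=\Big\{(\theta,x,y,z):\ \theta\in(0,1],\ x,z\succ0,\ \text{(5) holds},\ \delta\big(Q(x^{1/2})z/\mu\big)\le\gamma/2\Big\}.$$

It contains $(1,x_0,y_0,z_0)$. Each of its points satisfies

$$\|Q(x^{1/2})z-\mu e\|_2\le\gamma\mu,\qquad \langle x,z\rangle\le\tfrac32n\mu.\tag{7}$$

Thus $\mathcal N$ lies inside the neighborhood used in [12]. A point of $\mathcal N$ with $\theta\le\epsilon$ is called an *$\epsilon$-approximate solution*.

**Lemma 4.**
(a) $\Pi(u)$ lies in the span of any Jordan frame of $u$. Hence $\delta(u)$ depends only on the spectra of the $\ell$ components of $u$.

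(b) If $x\succ0$ and $z\in\mathcal J$, then $\delta(Q(x^{1/2})z)\le\delta(x\circ z)$.

*Proof.* By Lemma 2(a), an operator that acts doubly stochastically on each $\mathcal J_i$ is nonexpansive and maps $\mathcal C$ into itself.

For (a), apply this to $w\mapsto\sum_j\langle w,c_j\rangle c_j$, where $\{c_j\}$ is a frame of $u$. This map fixes $u$. By uniqueness of the nearest point, it also fixes $\Pi(u)$.

For (b), apply it to $\Psi_x$. □

In particular, computing $\Pi(u)$ requires a spectral decomposition and $\ell$ separable convex problems, each with one constraint.

Put $\bar x=x_0-x_*$ and $\bar z=z_0-z_*$, so that $0\preceq\bar x,\bar z\preceq\rho e$. Define the linear function

$$h(x,z)=\big(\langle x,\bar z\rangle+\langle\bar x,z\rangle\big)/\rho^2.$$

It is used only in the analysis. The next lemma is the usual bound on infeasible iterates; compare [12, Lemma 6].

**Lemma 5.** On $\mathcal N$ we have $\operatorname{tr}(x+z)\le\frac52n\rho$ and $0\le h(x,z)\le\frac52n$.

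*Proof.* The point $(x',y',z')=\theta(x_0,y_0,z_0)+(1-\theta)(x_*,y_*,z_*)$ satisfies (5). Since

$$\rho\operatorname{tr}(x_*+z_*)=n\rho^2-\langle\bar x,\bar z\rangle\le n\rho^2,$$

we have $\langle x',z'\rangle\le\theta n\rho^2$. By (6), $\langle x-x',z-z'\rangle\ge0$. With (7), this gives

$$\theta\rho\operatorname{tr}(x+z)\le\langle x,z'\rangle+\langle x',z\rangle\le\langle x,z\rangle+\langle x',z'\rangle\le\tfrac52\theta n\rho^2.$$

Finally, $0\le h(x,z)\le\operatorname{tr}(x+z)/\rho$. □

The following lemma explains the choice of $\mathcal C$. A perturbation $sG$ has length about $s\sqrt N$, but for small $s$ it takes a point of $\mathcal C$ only about $s\sqrt\ell$ away from $\mathcal C$.

**Lemma 6.** For all $u\in\mathcal C$ and $s\ge0$,

$$\mathbb E\,\delta(u+sG)\le\sqrt\ell\,s+\frac{68}{\gamma}\kappa\sqrt n\,s^2.$$

*Proof.* We first bound the curvature of $\mathcal C_i$. Let $\Phi=\operatorname{tr}\psi$ on $\mathcal J_i$, and let $w\in\partial\mathcal C_i$ have eigenvalues $\lambda_j$. Put $m_j=\psi(\lambda_j)^{1/2}$. Then $\sum_jm_j^2=2n_i$, and differentiation gives

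$$\psi'(\lambda_j)^2=\frac{64}{\gamma^2}(m_j^6-m_j^5),\qquad \psi''(\lambda_j)\le\frac{96}{\gamma^2}m_j^4.$$

Let $\Sigma=\sum_jm_j^6$. The power mean inequality gives $\Sigma\ge8n_i$ and

$$\sum_jm_j^5\le n_i^{1/6}\Sigma^{5/6}\le\tfrac34\Sigma.$$

Hence $\|\nabla\Phi(w)\|\ge4\sqrt\Sigma/\gamma$.

The function $\psi''$ is convex, since it is a power series in $(\lambda-1)^2$ with nonnegative coefficients. Parts 1 and 5 of Lemma 1 therefore give $0\preceq\nabla^2\Phi(w)\preceq L(\psi''(w))$. By Lemma 1(3) and the Cauchy–Schwarz inequality,

$$\operatorname{Tr}\nabla^2\Phi(w)\le\frac{96\kappa_i}{\gamma^2}\sum_jm_j^4\le\frac{96\kappa_i}{\gamma^2}\sqrt{2n_i\Sigma}.$$

The principal curvatures $\chi_j\ge0$ of $\partial\mathcal C_i$ at $w$ are the eigenvalues of the form $\nabla^2\Phi(w)/\|\nabla\Phi(w)\|$ on the tangent space. Thus

$$\sum_j\chi_j\le H_i:=34\kappa_i\sqrt{n_i}/\gamma.$$

Next let $\delta_i$ be the distance to $\mathcal C_i$, and let $\nu(w)$ be the outer unit normal. Each exterior point has a unique representation $w+t\nu(w)$ with $t>0$. At this point $\delta_i=t$ and $\nabla\delta_i=\nu(w)$. Differentiating along the normal and the principal directions shows that $\nabla^2\delta_i$ has the eigenvalues $0$ and $\chi_j/(1+t\chi_j)$. Consequently

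$$0\le\tfrac12\operatorname{Tr}\nabla^2(\delta_i^2)\le1+H_i\delta_i$$

everywhere off the null set $\partial\mathcal C_i$.

Let $\varphi(t)=\mathbb E\,\delta_i(u_i+\sqrt t\,G)^2$, where $u_i$ is the $i$th component of $u$. The gradient of $\delta_i^2$ is globally Lipschitz, so Gaussian integration by parts gives

$$0\le\varphi'(t)\le1+H_i\sqrt{\varphi(t)}.$$

Since $\varphi(0)=0$ and $\varphi$ is nondecreasing, $\varphi(t)\le t+H_it\sqrt{\varphi(t)}$. It follows that $\sqrt{\varphi(s^2)}\le s+H_is^2$.

Finally, $\delta^2=\sum_i\delta_i^2$, so

$$\mathbb E\,\delta(u+sG)\le\Big(\sum_i(s+H_is^2)^2\Big)^{1/2}\le\sqrt\ell\,s+s^2\Big(\sum_iH_i^2\Big)^{1/2}.$$

Now apply (4). □

## 4. An inexact infeasible algorithm and its complexity

Let $(\theta_k,x_k,y_k,z_k)\in\mathcal N$ and $\mu_k=\theta_k\rho^2$. Let $w_k\succ0$ be the Nesterov–Todd scaling element, defined by $Q(w_k)z_k=x_k$, and put $p_k=w_k^{-1/2}$. Set

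$$v_k=\frac{Q(p_k)x_k}{\sqrt{\mu_k}}=\frac{Q(p_k^{-1})z_k}{\sqrt{\mu_k}},\qquad u_k=v_k^2,$$

$$E_k=\sqrt{\mu_k}\,L(v_k)Q(p_k),\qquad F_k=\sqrt{\mu_k}\,L(v_k)Q(p_k^{-1}).$$

By Lemma 1(4), applied in each $\mathcal J_i$, and Lemma 4(a), we have $\delta(u_k)\le\gamma/2$. In particular, $\frac12e\preceq u_k\preceq\frac32e$.

Our complementarity right-hand side is

$$R_k^c=\mu_k\big(-u_k+\omega(\Pi(u_k)-u_k)\big),\qquad\omega=60\sqrt n/\gamma.\tag{8}$$

It satisfies $\|R_k^c\|\le32\sqrt n\,\mu_k$. The linear solver returns a triple with residuals $r_k^d,r_k^p,r_k^c$, defined by

$$\begin{pmatrix}-\mathcal H&\mathcal A^T&I\\ \mathcal A&0&0\\ E_k&0&F_k\end{pmatrix}\begin{pmatrix}\Delta\tilde x_k\\ \Delta y_k\\ \Delta\tilde z_k\end{pmatrix}=\begin{pmatrix}-(\theta_kR_0^d+r_k^d)\\ -(\theta_kR_0^p+r_k^p)\\ R_k^c+r_k^c\end{pmatrix}.\tag{9}$$

We collect these in the normalized residual

$$\mathbf r_k=\frac1{\mu_k}\Big(n\rho\,\mathcal A^+r_k^p,\ \ n\rho\,(r_k^d+\mathcal H\mathcal A^+r_k^p),\ \ r_k^c\Big)\in\mathcal J^3.$$

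Call a random vector $\xi$ *$\tau$-dominated* if there is a random scalar $S\ge0$, independent of $G$, such that $\mathbb ES^4\le\tau^4$ and

$$\mathbb E\,\phi(\xi)\le\mathbb E\,\phi(SG)\quad\text{for every convex function }\phi\ge0.$$

Let $\mathcal F_k$ be the history before the $k$th solve, and let $\mathbb E_k$ denote expectation conditional on it. Our accuracy requirement is the following.

**Condition A($\tau$).** For every $k$ we have $\mathbf r_k=\boldsymbol\beta_k+\boldsymbol\xi_k$, where $\|\boldsymbol\beta_k\|\le2\sqrt n$ and the conditional law of $\boldsymbol\xi_k$ given $\mathcal F_k$ is $\tau$-dominated.

The vector $\boldsymbol\beta_k$ is otherwise arbitrary and may depend on $\boldsymbol\xi_k$. The algorithm needs to know neither $\tau$ nor the splitting.

**Lemma 7.** Let $\xi$ be $\tau$-dominated.

(a) If $\mathcal B$ is a linear map with $\|\mathcal B\|_2\le t$, then $\mathcal B\xi$ is $t\tau$-dominated.

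(b) If $\xi$ takes values in $\mathcal J$, then for $u\in\mathcal C$ and $\|f\|\le1$,

$$\mathbb E\,\delta(u+\xi)\le\sqrt\ell\,\tau+\frac{68}\gamma\kappa\sqrt n\,\tau^2,\qquad \mathbb E\|\xi^2\|\le2\kappa\sqrt n\,\tau^2,\qquad \mathbb E\langle f,\xi\rangle^4\le3\tau^4.$$

*Proof.* (a) Add to $\mathcal BG$ an independent centered Gaussian vector with covariance $t^2I-\mathcal B\mathcal B^T$. The sum has the law of $tG$, and Jensen's inequality gives the claim.

(b) The three functions of $\xi$ are convex and nonnegative. Replace $\xi$ by $SG$ and condition on $S$. Then use Lemma 6, Lemma 3 and the fourth moment of a normal variable. □

**Remark.** By part (a), a centered Gaussian vector with covariance at most $\tau^2I$ is $\tau$-dominated. So is a vector whose coordinates in some orthonormal basis are independent, centered and bounded by $\tau\sqrt{2/\pi}$, as in stochastic rounding. Indeed, each coordinate is dominated in convex order by a symmetric sign of this size, and such a sign is a conditional expectation of a normal variable of variance $\tau^2$. More generally, van Handel [18] shows that a vector with $\mathbb E\exp\langle f,\xi\rangle\le\exp(\tau^2\|f\|^2/2)$ for all $f$ is $O(\tau)$-dominated. Our proofs do not use this last fact.

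After the solve, we correct the direction by

$$\Delta x_k=\Delta\tilde x_k+\mathcal A^+r_k^p,\qquad \Delta z_k=\Delta\tilde z_k+r_k^d+\mathcal H\mathcal A^+r_k^p.\tag{10}$$

This uses the fixed operator $\mathcal A^+$, which already occurs in the test (1). The corrected direction satisfies

$$\mathcal A\Delta x_k=-\theta_kR_0^p,\qquad -\mathcal H\Delta x_k+\mathcal A^T\Delta y_k+\Delta z_k=-\theta_kR_0^d.\tag{11}$$

To choose the step length, define

$$D_k^x=\frac{Q(p_k)\Delta x_k}{\sqrt{\mu_k}},\qquad D_k^z=\frac{Q(p_k^{-1})\Delta z_k}{\sqrt{\mu_k}},\qquad U_k(\alpha)=\frac{(v_k+\alpha D_k^x)\circ(v_k+\alpha D_k^z)}{1-\alpha}.$$

**Algorithm RIPF** (random-error infeasible path following). Choose $\epsilon\in(0,1/2]$ and $\gamma\in(0,1/2]$. Start from $\theta_0=1$ and $(x_0,y_0,z_0)$. For $k=0,1,\dots$:

1. Stop if $\theta_k\le\epsilon$.
2. Obtain an inexact solution (9) with the right-hand side (8), and apply (10).
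3. Let $\alpha_k$ be the largest number in $[0,1/2]$ such that $\delta(U_k(\alpha))\le\gamma/2$ for all $\alpha\in[0,\alpha_k]$.
4. Set $\theta_{k+1}=(1-\alpha_k)\theta_k$ and $(x_{k+1},y_{k+1},z_{k+1})=(x_k,y_k,z_k)+\alpha_k(\Delta x_k,\Delta y_k,\Delta z_k)$.

Step 3 is well defined because $U_k(0)=u_k$. It may return $\alpha_k=0$.

**Lemma 8.** Whatever the residuals are, all iterates belong to $\mathcal N$.

*Proof.* Equation (5) is preserved because of (11). Put $\hat x(\alpha)=v_k+\alpha D_k^x$ and $\hat z(\alpha)=v_k+\alpha D_k^z$. If $\alpha\le\alpha_k$ and both are positive definite, Lemma 4(b) gives

$$\delta\big(Q(\hat x(\alpha)^{1/2})\hat z(\alpha)/(1-\alpha)\big)\le\delta(U_k(\alpha))\le\gamma/2.$$

By Lemma 1(2), this implies $\det\hat x(\alpha)\det\hat z(\alpha)\ge4^{-n}$. By continuity, neither element reaches the boundary of $\mathcal K$ on $[0,\alpha_k]$. The displayed inequality therefore holds at $\alpha_k$, and Lemmas 1(4) and 4(a) transfer it to the unscaled point. □

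Put $\Lambda=n+\kappa\sqrt n\,\tau^2$. Individual steps can be very short, so we measure progress by a potential. The next lemma is the key estimate, and Section 5 is devoted to its proof.

**Lemma 9.** Suppose that Condition A($\tau$) holds with $\tau^2\le n/\ell$. There are constants $\eta,K>0$, depending only on $\gamma$, such that

$$V_k=h(x_k,z_k)+K\Lambda\ln(1/\theta_k)$$

satisfies $\mathbb E_k[V_{k+1}-V_k]\ge\eta\sqrt n/16$ whenever $\theta_k>\epsilon$. If every $\boldsymbol\xi_k$ is zero, the inequality holds without the expectation.

We can now state the main result.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and that Condition A($\tau$) holds with $\tau^2\le n/\ell$. Then Algorithm RIPF stops almost surely and returns an $\epsilon$-approximate solution. Its number of iterations $k_\epsilon$ satisfies

$$\mathbb E\,k_\epsilon\le\bar k:=\big\lceil C(\sqrt n+\kappa\tau^2)\ln(1/\epsilon)\big\rceil,\qquad \mathbb P(k_\epsilon>2j\bar k)\le2^{-j}\quad(j=1,2,\dots),$$

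where $C$ depends only on $\gamma$. If every $\boldsymbol\xi_k$ is zero, then $k_\epsilon=O(\sqrt n\ln(1/\epsilon))$ deterministically.

*Proof.* For $k\le k_\epsilon$ we have $\theta_k\ge\epsilon/2$. Lemmas 5 and 8 then give

$$0\le V_k\le\bar V:=\tfrac52n+K\Lambda\ln(2/\epsilon).$$

Summing Lemma 9 over the first $\min\{j,k_\epsilon\}$ iterations yields

$$\mathbb E\min\{j,k_\epsilon\}\le\frac{16\bar V}{\eta\sqrt n}.$$

Let $j\to\infty$ and use $\Lambda/\sqrt n=\sqrt n+\kappa\tau^2$. This proves the bound on the expectation, and hence termination. The output lies in $\mathcal N$ by Lemma 8.

The same argument bounds the expected number of remaining iterations by $\bar k$, conditionally on any $\mathcal F_k$. By Markov's inequality, each block of $2\bar k$ iterations ends the run with conditional probability at least $1/2$. This gives the tail bound. The deterministic claim follows from the last sentence of Lemma 9. □

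The theorem covers the accuracy conditions of Li and Toh.

**Corollary 1.** Suppose that the $k$th solve satisfies (1). Run Algorithm RIPF, but take $\alpha_k=0$ whenever $\varsigma_k>n^{-1/2}$. Then it stops after $O(\sqrt n\,(\bar\varsigma+\ln(1/\epsilon)))$ iterations.

*Proof.* At most $\bar\varsigma\sqrt n$ indices have $\varsigma_k>n^{-1/2}$. At any other index, the three components of $\mathbf r_k$ have norms at most $\gamma_p\sqrt n$, $(\gamma_d+\|\mathcal H\|_2\gamma_p)\sqrt n$ and $1/2$. Hence $\|\mathbf r_k\|\le2\sqrt n$, and Theorem 1 applies with $\boldsymbol\xi_k=0$. □

The proof shows that summability can be dropped: the constant tolerance $\varsigma_k=n^{-1/2}$ is admissible. The next corollary treats the error made by sketching.

**Corollary 2.** Let $j\ge7168\,\ell$. At each iteration, draw independent standard Gaussian vectors $G_1,\dots,G_j$, and solve the Newton system exactly with $R_k^c$ replaced by $\frac1j\sum_i\langle G_i,R_k^c\rangle G_i$. Then

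$$\mathbb E\,k_\epsilon=O\big((\sqrt n+\kappa n/j)\ln(1/\epsilon)\big).$$

*Proof.* Put $g=R_k^c/\mu_k$. Then $\mathbf r_k=(0,0,\xi)$ with $\xi=\frac1j\sum_i\langle G_i,g\rangle G_i-g$.

Let $G_i'$ be independent copies of the $G_i$. The vectors $X_i=(G_i+G_i')/\sqrt2$ and $Y_i=(G_i-G_i')/\sqrt2$ are again independent and standard. For convex $\phi\ge0$, Jensen's inequality over the $G_i'$, followed by convexity and symmetry, gives

$$\mathbb E\phi(\xi)\le\mathbb E\phi\Big(\frac1j\sum_i\big(\langle X_i,g\rangle Y_i+\langle Y_i,g\rangle X_i\big)\Big)\le\mathbb E\phi\Big(\frac2j\sum_i\langle X_i,g\rangle Y_i\Big).$$

The last argument has the law of $SG$ with $S^2=4j^{-2}\sum_i\langle X_i,g\rangle^2$, and $\mathbb ES^4\le48\|g\|^4/j^2$. Since $\|g\|^2\le1024n$, Lemma 7(a) gives Condition A($\tau$) with $\tau^2=7168\,n/j$. □

For convex quadratic SDP, $O(n^{3/2})$ random linear measurements of the $n\times n$ matrix $R_k^c$ thus suffice for the factor $\sqrt n$. A number of measurements independent of $n$ already gives the factor $n^2$.

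## 5. Proof of Lemma 9

Fix an iteration, condition on $\mathcal F_k$, and drop the index $k$ except on $\alpha_k$ and $V_k$. We first find the effect of the correction (10) on the third equation.

**Lemma 10.** We have

$$L(v)(D^x+D^z)=R^c/\mu+\beta+\xi,\tag{12}$$

where $\|\beta\|\le14\sqrt n$ and $\xi$ is $7\tau$-dominated. Moreover, $D^x+D^z=a'+a''$, where $\|a'\|^2\le4300n$ and $a''$ is $10\tau$-dominated.

*Proof.* Since $z=\sqrt\mu\,Q(p)v\succeq\sqrt{\mu/2}\,p^2$, Lemma 5 gives

$$\|Q(p)\|_2=\|p^2\|_2\le\tfrac52n\rho\sqrt{2/\mu}.$$

With $\|L(v)\|_2\le\sqrt{3/2}$, we obtain $\|E\|_2\le\frac52\sqrt3\,n\rho$. The same bound holds for $F$, by using $x$ in place of $z$. Hence the map

$$\mathcal S(f_1,f_2,f_3)=(Ef_1+Ff_2)/(n\rho)+f_3$$

satisfies $\|\mathcal S\|_2^2\le\frac{75}2+1<49$. This map is determined by $\mathcal F_k$.

By (9) and (10), $E\Delta x+F\Delta z=R^c+\mu\,\mathcal S\mathbf r$. Thus (12) holds with $\beta=\mathcal S\boldsymbol\beta$ and $\xi=\mathcal S\boldsymbol\xi$. Take

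$$a'=L(v)^{-1}(R^c/\mu+\beta),\qquad a''=L(v)^{-1}\xi.$$

Since $\|L(v)^{-1}\|_2\le\sqrt2$, we have $\|a'\|^2\le2\cdot46^2n\le4300n$. The domination claims follow from Lemma 7(a). □

The next lemma shows that a single number controls both the length of the direction and its effect on $h$.

**Lemma 11.** There are $M\ge0$, elements $d_0,q\in\mathcal J$ and a linear operator $\mathcal T$, all determined by $\mathcal F_k$, with

$$\|\mathcal T\|_2\le1,\qquad\|d_0\|^2\le4M,\qquad\|q\|^2\le M,$$

such that every solution of (11) satisfies, with $a=D^x+D^z$,

$$D^x-D^z=d_0+\mathcal Ta,\qquad h(\Delta x,\Delta z)=M-n+\langle q,a\rangle.$$

*Proof.* By (6), a solution of the homogeneous version of (11) has $\langle D^x,D^z\rangle\ge0$. Equivalently, $\|D^x-D^z\|\le\|D^x+D^z\|$. Together with Assumption 2, this shows that the square system formed by (11) and $D^x+D^z=a$ is nonsingular. Its solution is affine in $a$. This defines $d_0,\mathcal T,M,q$, and the same inequality gives $\|\mathcal T\|_2\le1$.

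For any solution of (11), the triple

$$\big(\Delta x+\theta\bar x,\ \Delta y+\theta(y_0-y_*),\ \Delta z+\theta\bar z\big)$$

solves the homogeneous equations. Apply (6), divide by $\mu=\theta\rho^2$, and use $\theta\langle\bar x,\bar z\rangle\le n\rho^2$. The result is $0\le\langle D^x,D^z\rangle+h(\Delta x,\Delta z)+n$, that is,

$$\tfrac14\|d_0+\mathcal Ta\|^2\le\tfrac14\|a\|^2+M+\langle q,a\rangle\qquad\text{for all }a\in\mathcal J.$$

Taking $a=0$ gives $\|d_0\|^2\le4M$. Taking $a=-2q$ gives $\|q\|^2\le M$. □

**Lemma 12.** Let $\eta=\gamma/7000$. With conditional probability at least $1/2$,

$$\alpha_k\ge\frac{\eta\sqrt n}{2(M+\Lambda)}.$$

If $\boldsymbol\xi=0$, this inequality always holds.

*Proof.* Put $a=D^x+D^z=a'+a''$ and $d=D^x-D^z=(d_0+\mathcal Ta')+\mathcal Ta''$. Since $D^x\circ D^z=(a^2-d^2)/4$, Lemma 3 gives

$$\|D^x\circ D^z\|\le\tfrac32\|a'\|^2+\|d_0\|^2+\tfrac12\|(a'')^2\|+\tfrac12\|(\mathcal Ta'')^2\|.$$

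By Lemmas 7, 10 and 11,

$$\mathbb E_k\|D^x\circ D^z\|\le6450n+4M+200\kappa\sqrt n\,\tau^2\le6600(M+\Lambda).\tag{13}$$

Let $t_*=\eta\sqrt n/(M+\Lambda)$. This number is determined by $\mathcal F_k$. Since $\Lambda\ge n$, we have $t_*\le1$ and $t_*\omega\le1$.

Write $t=\alpha/(1-\alpha)$. By (8) and (12),

$$U(\alpha)=\big(\Pi(u)+t\xi\big)+(1-t\omega)\big(u-\Pi(u)\big)+t\beta+t\alpha\,D^x\circ D^z.$$

For $t>0$, define

$$Z(t)=\frac{\delta(\Pi(u)+t\xi)}t+t\|D^x\circ D^z\|.$$

This function is nondecreasing, because $\delta$ is convex and vanishes at $\Pi(u)$. Recall that $\|u-\Pi(u)\|\le\gamma/2$, $\omega\gamma/2=30\sqrt n$, $\|\beta\|\le14\sqrt n$ and $\alpha\le t$. Since $\delta$ is 1-Lipschitz,

$$\delta(U(\alpha))\le\gamma/2-t\big(16\sqrt n-Z(t_*)\big)\qquad\text{for }0<t\le t_*.\tag{14}$$

By Lemma 7, (13) and $\ell\tau^2\le n$,

$$\begin{aligned}\mathbb E_kZ(t_*)&\le7\sqrt\ell\,\tau+t_*\Big(\frac{49\cdot68}\gamma\kappa\sqrt n\,\tau^2+6600(M+\Lambda)\Big)\\&\le7\sqrt n+\frac{7000}\gamma\,t_*(M+\Lambda)=8\sqrt n.\end{aligned}$$

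By Markov's inequality, $Z(t_*)\le16\sqrt n$ with conditional probability at least $1/2$. On this event, (14) gives $\alpha_k\ge t_*/(1+t_*)\ge t_*/2$.

If $\boldsymbol\xi=0$, all these estimates hold without expectations. □

*Proof of Lemma 9.* Let $Y=\langle q,a''\rangle/\|q\|$, with $Y=0$ if $q=0$. By Lemmas 10 and 11,

$$h(\Delta x,\Delta z)\ge M-n-\sqrt M\,(\|a'\|+|Y|)\ge\tfrac12M-4301n-Y^2.$$

Set $B=60000/\eta$ and $K=B+4302$. We have

$$Y^2\le B\Lambda+\frac{Y^4}{4B\Lambda},\qquad \ln\frac{\theta_k}{\theta_{k+1}}\ge\alpha_k,\qquad \alpha_k\le\frac12.$$

Since $h$ is linear, it follows that

$$V_{k+1}-V_k\ge\alpha_k\big(h(\Delta x,\Delta z)+K\Lambda\big)\ge\frac{\alpha_k(M+\Lambda)}2-\frac{Y^4}{8B\Lambda}.\tag{15}$$

This holds for every outcome, although $\alpha_k$ depends on the noise.

By Lemma 12, the first term on the right has conditional expectation at least $\eta\sqrt n/8$. For the second, note that $\tau^4\le n\tau^2\le\sqrt n\,\Lambda$. Lemma 7(b) then gives

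$$\frac{\mathbb E_kY^4}{8B\Lambda}\le\frac{3\cdot10^4\,\tau^4}{8B\Lambda}\le\frac{3750\sqrt n}B=\frac{\eta\sqrt n}{16}.$$

This proves the first claim. If $\boldsymbol\xi=0$, then $Y=0$, and the second claim follows from (15) and Lemma 12. □

## 6. A lower bound for the noise term

Consider any method that has the same start, stopping test and update as Algorithm RIPF, with the following freedom.

- It may choose any right-hand side $R_k^c$ that is determined by $\mathcal F_k$ and satisfies $\|R_k^c\|\le\Gamma\sqrt n\,\mu_k$.
- After seeing the direction, it may choose any $\alpha_k\in[0,1/2]$, provided that all iterates satisfy $x_k,z_k\succ0$ and $\|u_k-e\|_2\le1/2$.

We call this a *one-direction method*. Algorithm RIPF is one, with $\Gamma=32$. The next theorem concerns only this class and only the second term of (2).

**Theorem 2.** Let $\mathcal J$ be any Euclidean Jordan algebra of rank $n\ge64$. Let $0<\tau^2\le n$ and $\epsilon\in(0,1/2]$. Suppose that $r_k^p=0$, $r_k^d=0$ and $r_k^c=\mu_k\tau G_k$, where $G_k$ is standard Gaussian and independent of $\mathcal F_k$. There is an instance satisfying Assumptions 1 and 2 on which every one-direction method has

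$$\mathbb E\,k_\epsilon\ge\frac{\kappa\tau^2\ln(1/\epsilon)}{480(\Gamma+2)}.$$

*Proof.* Take a bijective $\mathcal A$, and let $b=\mathcal Ae$, $\mathcal H=0$, $c=0$ and $\rho=1$. Then $(e,0,0)$ is a solution. We may assume that $\mathbb Ek_\epsilon<\infty$.

All iterates have $x_k=e$, $z_k=\mu_ku_k$ and $p_k=z_k^{1/4}$. Hence

$$\Delta z_k=\mu_k\Psi\zeta_k,\qquad \Psi=\Psi_{z_k^{1/2}},\qquad \zeta_k=R_k^c/\mu_k+\tau G_k.$$

The eigenvalues of $z_k$ differ by a factor of at most 3, so those of $\Psi$ lie in $[0.96,1]$. Also, $\Psi$ commutes with $W$ and fixes $z_k$. Define

$$\Omega_k=\langle z_k,Wz_k\rangle,\qquad X_k=\langle Wu_k,\zeta_k\rangle,\qquad Y_k=\langle\zeta_k,W\zeta_k\rangle.$$

Then

$$\Omega_{k+1}-\Omega_k\ge\mu_k^2\big(0.9\,\alpha_k^2Y_k-2\alpha_k|X_k|\big).$$

Since $\langle e,We\rangle=N$, both $\Omega_k$ and $\Omega_{k+1}$ lie in $[\mu_k^2N/16,\ 9\mu_k^2N/4]$. The mean value theorem gives

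$$N\ln\frac{\Omega_{k+1}}{\Omega_k}\ge0.4\,\alpha_k^2Y_k-32\alpha_k|X_k|\ge0.2\,\alpha_k^2Y_k-1280\frac{X_k^2}{Y_k}.$$

At termination, $\Omega_{k_\epsilon}\le\frac94\epsilon^2N\le\Omega_0$. Summing over $k<k_\epsilon$, we obtain $\sum\alpha_k^2Y_k\le6400\sum X_k^2/Y_k$. Since $-\ln(1-\alpha_k)\le2\alpha_k$, the Cauchy–Schwarz inequality gives

$$\tfrac12\ln(1/\epsilon)\le\sum\alpha_k\le80\Big(\sum\frac{X_k^2}{Y_k}\Big)^{1/2}\Big(\sum\frac1{Y_k}\Big)^{1/2}.\tag{16}$$

It remains to estimate the moments. By (3), $\|Wu_k\|\le\frac32\kappa\sqrt n$. Since $\tau\le\sqrt n$,

$$(\mathbb E_kX_k^4)^{1/4}\le A_1:=\tfrac32(\Gamma+2)\kappa n.$$

Let $R=\operatorname{Tr}W/\|W\|_2$. Since $\|W\|_2\le\kappa\sqrt n$, we have $R\ge\sqrt n\ge8$. The Gaussian Laplace transform and the concavity of the logarithm give, for $s\ge0$,

$$\mathbb E_k\exp(-sY_k)\le\det(I+2s\tau^2W)^{-1/2}\le(1+2s\tau^2\|W\|_2)^{-R/2},$$

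where $\det$ is the operator determinant. Multiplying by $s$ and integrating over $(0,\infty)$ yields

$$\mathbb E_kY_k^{-2}\le\frac1{(R-2)(R-4)\tau^4\|W\|_2^2}\le A_2^2,\qquad A_2:=\frac2{n\kappa^2\tau^2}.$$

Therefore $\mathbb E_k[X_k^2/Y_k]\le A_1^2A_2$ and $\mathbb E_k[1/Y_k]\le A_2$.

The event $\{k<k_\epsilon\}$ belongs to $\mathcal F_k$. Taking expectations in (16) and applying Cauchy–Schwarz once more, we conclude that

$$\tfrac12\ln(1/\epsilon)\le80A_1A_2\,\mathbb Ek_\epsilon=\frac{240(\Gamma+2)}{\kappa\tau^2}\,\mathbb Ek_\epsilon.\qquad\square$$

Thus, for $n\ge64$ and $\sqrt n/\kappa\le\tau^2\le n/\ell$, Theorem 1 is optimal up to a constant factor among one-direction methods with bounded $\Gamma$.
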